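# The Signed Distance Between Two Ellipsoids Need Not Be a Conic Marginal Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance to a semidefinite representable set is the optimal value function of a semidefinite program. We show that this fails for the signed distance, already for the Minkowski sum of two ellipsoids. For every $n\ge14$ we construct two explicit solid ellipsoids in $\mathbb R^n$ whose signed distance, as a function of their relative translation, has no exact semidefinite representation of any size. The conclusion persists if one also allows finitely many exponential and power cones or, more generally, closed convex cones of dimension at most four that are definable in a common o-minimal structure. For $n\ge54$ it holds for a nonempty open set of pairs of ellipsoids. Two summands are the minimum, since the S-lemma provides a representation for one ellipsoid.

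## 1. Introduction

The signed distance $\widehat d(x;\Omega)=d(x;\Omega)-d(x;\Omega^c)$ to a convex set $\Omega$ is a convex function that measures separation outside $\Omega$ and depth inside it. Its subdifferential in $\mathbb R^n$ was computed by Luo, Wang and Lukens [9]. Cuong, Mordukhovich, Nam and Wells [4] replaced the unit ball by a convex dynamics $F$ and introduced the *signed minimal time function* $\Delta^F_\Omega$. For symmetric $F$ they proved that it is convex and represented it as an infimal convolution.

In [4, Section 6] it is remarked that the signed distance, unlike the ordinary one, does not reduce to a *marginal function*
$$\vartheta(x)=\inf\{\varphi(x,y)\mid y\in G(x)\}.$$
To make this remark a theorem one must restrict the data, since every function is marginal if $\varphi$ and $G$ are arbitrary. We require $\varphi$ to be affine and the graph of $G$ to be described by finitely many constraints of the kinds used in conic optimization. The distance function inherits such a description from its target. We ask whether the infimal convolution formula of [4] can be improved so that the signed distance does too.

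The answer is negative for very simple targets. If $E_1,E_2$ are centered ellipsoids, then $\widehat d(x;E_1+E_2)$ is the distance between $E_1$ and $x+E_2$ when they are disjoint, and minus their penetration depth otherwise. Iwata, Nakatsukasa and Takeda [8] gave an $O(n^6)$ algorithm for evaluating it. We prove that for $n\ge14$ this function may have no exact formulation by semidefinite, exponential and power cone constraints, with any number of auxiliary variables (Theorem 5.2). For $n\ge54$ there are examples that survive all small perturbations of the two ellipsoids (Theorem 6.1).

The closest earlier lower bounds concern *spectrahedral shadows*, that is, projections of solution sets of linear matrix inequalities. Scheiderer [14] found the first convex semialgebraic sets that are not of this form. Later examples include sets of separable states [6], copositive cones [2, 10] and, in a recent preprint, some hyperbolicity cones [11]. We know of no earlier result of this kind for signed distance functions.

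We use three ideas from this literature. The passage from a representation to a factorization of slack functions is due to Gouveia, Parrilo and Thomas [7]. Its sum of squares form comes from [14, 6]. Obstructions that survive the extraction of roots of a variable were introduced by Bodirsky, Kummer and Thom [2]. Our contributions are an obstruction that also excludes small nonalgebraic cones, its realization by a ball inscribed in a sum of two ellipsoids, and the stability of this realization.

Section 2 defines conic marginal functions and records the positive results. Section 3 proves the obstruction, and Section 4 turns it into a criterion for convex bodies. The ellipsoids are constructed in Section 5 and perturbed in Section 6. Section 7 lists some remaining questions.

Throughout, $\mathbb B$ is the closed Euclidean unit ball, $\sigma_\Omega$ is the support function of $\Omega$, and $\rho_F$ is the Minkowski gauge of $F$. A *convex body* is a compact convex set with nonempty interior, and all ellipsoids are convex bodies. For invertible matrices $A,B$ we put
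$$\Omega_{A,B}:=A^{\top}\mathbb B+B^{\top}\mathbb B,\qquad\text{so that}\qquad \sigma_{\Omega_{A,B}}(u)=\|Au\|+\|Bu\|.$$

## 2. Conic Marginal Functions

This section specifies the representations to be excluded and describes cases in which they exist.

Fix an arbitrary o-minimal expansion of the real field. The word *definable* refers to this structure, with real parameters allowed. Semialgebraic sets are definable, and so is any set given by a first-order formula in definable sets. We use the following facts [5, Chapters 3, 6, 7].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In particular, if it is bounded for small $\varepsilon>0$, it has a limit as $\varepsilon\downarrow0$.
- A definable family of nonempty sets has a definable selection (*definable choice*).

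**Definition 2.1.** A set $G\subset\mathbb R^N$ is *admissible* if
$$G=\{z\mid L_j(z)\in K_j,\ j=0,\dots,r\},$$
where the maps $L_j$ are affine, $K_0$ is the cone of positive semidefinite matrices of some size, and $K_1,\dots,K_r$ are definable closed convex cones in spaces of dimension at most four. An affine image of an admissible set is *conic representable*. A function $\vartheta$ is *conic marginal* if
$$\vartheta(x)=\inf\{\varphi(x,y)\mid (x,y)\in G\}\quad\text{for all }x$$
with $\varphi$ affine and $G$ admissible.

Finitely many linear, second-order cone and semidefinite constraints can be combined into the single constraint with $K_0$. The exponential and power cones are three-dimensional and definable in the real exponential field, which is o-minimal [15]. Thus all these constraints are covered.

For a convex body $\Omega$ we have the standard formula
$$\widehat d(x;\Omega)=\max_{\|u\|=1}\{\langle x,u\rangle-\sigma_\Omega(u)\}.\tag{2.1}$$
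Outside $\Omega$ this is the dual formula for the distance. Inside $\Omega$ it follows by comparing the support functions of $x+r\mathbb B$ and $\Omega$. For a convex body $F=-F$, the formula of [4, Theorem 5.5] can be written as
$$\Delta^F_\Omega(x)=\inf\{\rho_F(x-y)-r\mid r\ge0,\ y+rF\subset\Omega\},\tag{2.2}$$
and $\Delta_\Omega^{\mathbb B}=\widehat d(\cdot;\Omega)$. The next statement follows directly from known results.

**Proposition 2.2.** *Let $\Omega\subset\mathbb R^n$ be a conic representable convex body.*

**(i)** *The function $d(\cdot;\Omega)$ is conic marginal.*

**(ii)** *If $F=-F$ is a polytope with nonempty interior, then $\Delta^F_\Omega$ is conic marginal.*

**(iii)** *If $\Omega$ is an ellipsoid or a finite intersection of ellipsoids, then $\widehat d(\cdot;\Omega)$ is conic marginal, with semidefinite constraints only.*

**Proof.** For (i), minimize $\tau$ subject to $\|x-y\|\le\tau$ and $y\in\Omega$. For (ii), use (2.2) and impose $y+rf\in\Omega$ at the vertices $f$ of $F$. For (iii), use (2.2) and the S-lemma [3, Section 8.4.2]: the inclusion $y+r\mathbb B\subset\{z\mid\|P(z-c)\|\le1\}$ holds if and only if
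$$\begin{pmatrix}I&P(y-c)&rP\\ (y-c)^\top P^\top&1-\lambda&0\\ rP^\top&0&\lambda I\end{pmatrix}\succeq0\quad\text{for some }\lambda\in\mathbb R.\qquad\square$$

## 3. Certificates of Nonnegativity and Their Limits

Here we show that a conic representation yields uniform certificates for all valid linear inequalities, and that such certificates pass to limits. We then exhibit a family of polynomials that has no uniform certificates.

**Definition 3.1.** A *certificate system* on a definable set $Y$ is a tuple $\mathcal V=(V,W_1,\dots,W_r)$ of finite-dimensional linear spaces of definable functions $Y\to\mathbb R$ with $\dim W_j\le4$. We denote by $\Sigma(\mathcal V)$ the cone of all finite sums
$$\sum_i v_i^2+\sum_{j=1}^r w_j,\qquad v_i\in V,\quad w_j\in W_j,\quad w_j\ge0\text{ on }Y.$$

Diagonalizing a Gram matrix shows that $\dim V$ squares always suffice. The first lemma adapts the factorization theorem of [7] and the argument of [14, Proposition 3.2], which is credited there to C. Hanselka.

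**Lemma 3.2.** *Let $\Theta\subset\mathbb R^n$ be nonempty and conic representable, and let $h\colon\mathbb R^n\to\mathbb R$ be definable with $h\ge\sigma_\Theta$. Then there is a certificate system $\mathcal V$ on $\mathbb R^n$ such that $h-\langle x,\cdot\rangle\in\Sigma(\mathcal V)$ for all $x\in\Theta$.*

**Proof.** Write $\Theta=\pi(G)$ with $\pi$ affine and $G$ as in Definition 2.1. Take $\bar z\in\operatorname{ri}G$, and let $K_j'$ be the face of $K_j$ that contains $L_j(\bar z)$ in its relative interior. Then $L_j(G)\subset K_j'$, so we may replace $K_j$ by $K_j'$ in the description of $G$. The cones $K_j'=K_j\cap\operatorname{span}K_j'$ are definable.

The relative interior qualification now holds at $\bar z$. Conic duality [12, Section 31] therefore shows that every affine function nonnegative on $G$ has the form $c+\sum_j\langle\lambda_j,L_j(\cdot)\rangle$, with $c\ge0$ and $\lambda_j$ in the dual cone of $K_j'$. Thus for every $u$ we have
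$$h(u)-\langle\pi(z),u\rangle=c(u)+\sum_{j=0}^r\langle\lambda_j(u),L_j(z)\rangle\quad\text{for all }z\in G.$$
This identity is unchanged if $\lambda_0(u)$ is projected orthogonally onto $\operatorname{span}K_0'$. A face of the semidefinite cone is self-dual in its span, so we may assume that $\lambda_0(u)\succeq0$. By definable choice, we may take $c$ and all $\lambda_j$ to be definable.

Let $V$ be spanned by $c^{1/2}$ and the entries of $\lambda_0^{1/2}$, and let $W_j$ be spanned by the coordinates of $\lambda_j$ for $j\ge1$. The term with $j=0$ is the sum of the squared entries of $L_0(z)^{1/2}\lambda_0(u)^{1/2}$. Each term with $j\ge1$ is a nonnegative member of $W_j$. $\square$

Let $\Phi_\varepsilon\colon Z\to Y$, $\varepsilon>0$, be a definable family of maps. For a finite-dimensional space $V$ of definable functions on $Y$, let $V^\Phi$ consist of all finite pointwise limits
$$\lim_{\varepsilon\downarrow0}v_\varepsilon\circ\Phi_\varepsilon,$$
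where $\varepsilon\mapsto v_\varepsilon\in V$ is a definable curve given for small $\varepsilon>0$. Put $\mathcal V^\Phi:=(V^\Phi,W_1^\Phi,\dots,W_r^\Phi)$.

**Lemma 3.3.** *The tuple $\mathcal V^\Phi$ is a certificate system on $Z$. If $f_\varepsilon\in\Sigma(\mathcal V)$ is a definable family and $f_\varepsilon\circ\Phi_\varepsilon$ converges pointwise to $f\colon Z\to\mathbb R$, then $f\in\Sigma(\mathcal V^\Phi)$.*

**Proof.** The set $V^\Phi$ is a linear space of definable functions. If $g_1,\dots,g_e\in V^\Phi$ are linearly independent, then $\det(g_i(z_j))\ne0$ for some $z_1,\dots,z_e\in Z$. The approximating members of $V$ are then independent for small $\varepsilon$. Hence $\dim V^\Phi\le\dim V$, and likewise $\dim W_j^\Phi\le4$.

By definable choice, write
$$f_\varepsilon=\sum_{i\le\dim V}v_{i,\varepsilon}^2+\sum_jw_{j,\varepsilon}$$
with definable curves $v_{i,\varepsilon}\in V$ and $0\le w_{j,\varepsilon}\in W_j$. Fix $z\in Z$. All summands are nonnegative and their sum converges at $\Phi_\varepsilon(z)$. Hence $v_{i,\varepsilon}(\Phi_\varepsilon(z))$ and $w_{j,\varepsilon}(\Phi_\varepsilon(z))$ are bounded for small $\varepsilon$. Being definable in $\varepsilon$, they converge, which gives the required decomposition of $f$. $\square$

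The next lemma is a special case of the classical description of translation invariant function spaces [1]. We include the short proof.

**Lemma 3.4.** *Let $W$ be a finite-dimensional translation invariant space of functions $\mathbb R\to\mathbb R$. Suppose that each member is $C^1$ outside a finite set and that its zero set is a finite union of points and intervals. Then each member is a finite sum $\sum_iP_i(\tau)e^{\gamma_i\tau}$ with polynomials $P_i$ and real $\gamma_i$. A member of at most polynomial growth on $\mathbb R$ is a polynomial of degree less than $\dim W$.*

**Proof.** The members of a basis are $C^1$ near a common point. By invariance, all members are $C^1$ everywhere. Difference quotients belong to $W$, and $W$ is closed under pointwise limits, so differentiation is a linear operator on $W$. A nonreal eigenvalue $a+ib$ would give $e^{a\tau}\cos b\tau\in W$, whose zero set is not of the allowed form. This proves the first assertion.

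If some $\gamma_i\ne0$ occurs with $P_i\ne0$, the function grows exponentially at one end of $\mathbb R$. Finally, a polynomial of degree $e$ and its derivatives span a space of dimension $e+1$. $\square$

Consider the polynomial
$$q(t,s):=(t^2-1)^2(t^2+1-s).$$
If $s\le t^2+1$, then $q\ge0$. Otherwise $s>\max\{1,|t^2-1|\}$, and so $q\ge-s^3\ge-s^4$. Thus
$$s^4+q(t,s)\ge0\quad\text{on }\mathbb R^2.\tag{3.1}$$

**Theorem 3.5.** *Let $M>0$ and $p(t,s):=Ms^4+q(t,s)$. There is no certificate system $\mathcal V$ on $\mathbb R\times(0,\infty)$ such that $\Sigma(\mathcal V)$ contains all the functions*
$$p_{a,\lambda}(t,s):=p(t-a,\lambda s),\qquad a\in\mathbb R,\ \lambda>0.$$

**Proof.** Suppose that such a system exists. We proceed in three steps.

**Step 1:** *Making the system invariant.* Put $\Phi_\varepsilon(t,s):=(t+1/\varepsilon,s)$. Since $p_{a+1/\varepsilon,\lambda}\circ\Phi_\varepsilon=p_{a,\lambda}$, Lemma 3.3 shows that $\Sigma(\mathcal V^\Phi)$ still contains all $p_{a,\lambda}$. The spaces of $\mathcal V^\Phi$ are invariant under translations in $t$. Indeed, if $v_\varepsilon\circ\Phi_\varepsilon\to g$ and $1/\varepsilon'=1/\varepsilon-b$, then $v_{\varepsilon'}(\Phi_\varepsilon(t,s))\to g(t+b,s)$.

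Next apply Lemma 3.3 to the new system with $\Psi_\varepsilon(t,s):=(t,\varepsilon s)$, using $p_{a,\lambda/\varepsilon}\circ\Psi_\varepsilon=p_{a,\lambda}$. Translation invariance is preserved. If $v_\varepsilon\circ\Psi_\varepsilon\to g$ and $b>0$, then $v_{\varepsilon/b}(\Psi_\varepsilon(t,s))\to g(t,bs)$. We may therefore assume that all spaces of $\mathcal V$ are invariant under translations in $t$ and positive dilations in $s$.

Lemma 3.4 now applies in $t$ for fixed $s$, and in $\tau=\log s$ for fixed $t$. In particular, for fixed $t$ every member of these spaces belongs to the span $\mathcal P$ of the functions $s^\gamma(\log s)^j$, where $\gamma\in\mathbb R$ and $j=0,1,\dots$. Comparing dominant terms at $0$ and at $\infty$ gives
$$g\in\mathcal P,\quad \sup_{s>0}s^{-\gamma}|g(s)|<\infty\quad\Longrightarrow\quad g(s)=cs^\gamma\text{ for some }c\in\mathbb R.\tag{3.2}$$

Write $p=\sum_iv_i^2+\sum_jw_j$ as in Definition 3.1. Then $v_i^2\le p$ and $0\le w_j\le p$. Note that $p(\pm1,s)=Ms^4$.

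**Step 2:** *Each $w_j$ is a constant multiple of $s^4$.* By Lemma 3.4 and $\dim W_j\le4$, the function $w_j(\cdot,s)$ is a polynomial of degree at most three. Being nonnegative, it has degree at most two and is convex. Hence $0\le w_j(t,s)\le Ms^4$ for $|t|\le1$.

By (3.2), we have $w_j(t,s)=s^4w_j(t,1)$ for $|t|\le1$, and therefore for all $t$. Dividing $w_j\le p$ by $s^4$ and letting $s\to\infty$ gives $0\le w_j(t,1)\le M$ on $\mathbb R$. So this polynomial is constant, and $\sum_jw_j=cs^4$ for some $c$.

**Step 3:** *The squares lead to a contradiction.* By Lemma 3.4 and $v_i^2\le p$, the function $v_i(\cdot,s)$ is a polynomial of degree at most three. Let $\beta_i(s)$ be its coefficient of $t^2$. Then
$$v_i(t,s)+v_i(-t,s)-2v_i(0,s)=2t^2\beta_i(s).\tag{3.3}$$
By (3.2), the functions $v_i(\pm1,s)$ are constant multiples of $s^2$. Taking $t=1$ in (3.3), we see that $\beta_i\in\mathcal P$, that $\beta_i$ is bounded on $(0,1]$, and that
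$$v_i(0,s)=b_is^2-\beta_i(s)\quad\text{for some }b_i\in\mathbb R.$$
As $s\to\infty$, both $p(0,s)$ and $p(\pm s^{2/3},s)$ are $O(s^4)$. Taking $t=s^{2/3}$ in (3.3) gives $\beta_i(s)=O(s^{2/3})$.

At $t=0$ the decomposition of $p$ reads
$$Ms^4+1-s=\Big(c+\sum_ib_i^2\Big)s^4-2s^2\sum_ib_i\beta_i(s)+\sum_i\beta_i(s)^2.$$
Comparing growth at infinity yields $c+\sum_ib_i^2=M$. Consequently,
$$2\sum_ib_i\beta_i(s)=\frac{\sum_i\beta_i(s)^2+s-1}{s^2}.$$
The left side belongs to $\mathcal P$ and is bounded near $0$. The right side tends to $0$ at infinity. By (3.2) with $\gamma=0$, both sides vanish identically. Thus $\sum_i\beta_i(s)^2=1-s$ for all $s>0$, which is impossible. $\square$

## 4. Inscribed Balls with Degenerate Contact

We now give a geometric condition under which the family of Theorem 3.5 arises from a signed distance function. It asks for an inscribed unit ball whose contact with the boundary has order eighteen along a curve of normals and order four across it.

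**Proposition 4.1.** *Let $\Omega\subset\mathbb R^n$ be a semialgebraic convex body with $\widehat d(0;\Omega)<-1$. Let $\bar x\in\mathbb R^n$ and*
$$S(u):=\sigma_\Omega(u)-\|u\|-\langle\bar x,u\rangle.$$
*Let $H$ be an affine hyperplane with $0\notin H$, and let $U$ be an analytic semialgebraic map from a neighborhood of the origin in $\mathbb R^2$ to $H$. Put $\bar u:=U(0,0)$. Assume that for some $\kappa,C>0$ the following hold.*

**(a)** *$S\ge0$, and $S$ vanishes only on the ray $\mathbb R_+\bar u$.*

**(b)** *$S(U(t,s))=(\kappa+o(1))s^4+O(t^{18})$ as $(t,s)\to(0,0)$.*

**(c)** *For every $u\in H$ near $\bar u$ there is $(t,s)$ with $\|u-U(t,s)\|^2+t^{18}+s^4\le CS(u)$.*

**(d)** *The fourteen Taylor coefficients of $U$ at the monomials $1,t,\dots,t^8,s,ts,\dots,t^4s$ are linearly independent vectors.*

*Then no set $\Theta$ satisfying*
$$\{x\mid\widehat d(x;\Omega)<-1\}\subset\Theta\subset\{x\mid\widehat d(x;\Omega)\le-1\}\tag{4.1}$$
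*is conic representable, and $\widehat d(\cdot;\Omega)$ is not conic marginal.*

**Proof.** If $\widehat d(\cdot;\Omega)$ were conic marginal with data $\varphi,G$, the projection of $G\cap\{\varphi\le-1\}$ would be a conic representable set satisfying (4.1). So it suffices to prove the first assertion.

Suppose that $\Theta$ is conic representable. By (2.1), Lemma 3.2 applies with $h:=\sigma_\Omega-\|\cdot\|$. Let $\mathcal V$ be the resulting system. Fix $a\in\mathbb R$ and $\lambda>0$. The constants introduced below may depend on them.

**Step 1:** *Perturbing the center.* Define
$$Q_\varepsilon(t,s):=\frac{\varepsilon^{68}}{2C\lambda^4}\,q\big(\varepsilon^{-4}t-a,\ \lambda\varepsilon^{-17}s\big).$$
By (3.1), we have $Q_\varepsilon(t,s)\ge-s^4/(2C)$. This polynomial involves only $t^i$ with $i\le6$ and $t^is$ with $i\le4$. Its coefficients are polynomials in $\varepsilon$, of orders $O(\varepsilon^{68-4i})$ and $O(\varepsilon^{51-4i})$ respectively. All of them are $O(\varepsilon^{35})$.

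By (d), there is a vector $g_\varepsilon=O(\varepsilon^{35})$, polynomial in $\varepsilon$, such that $\langle g_\varepsilon,U\rangle$ and $Q_\varepsilon$ have the same coefficients at the fourteen listed monomials. Every other monomial is divisible by $t^9$, $t^5s$ or $s^2$. Hence, on a fixed neighborhood of the origin,
$$|\langle g_\varepsilon,U(t,s)\rangle-Q_\varepsilon(t,s)|\le C_1\varepsilon^{35}(|t|^9+s^2).\tag{4.2}$$

**Step 2:** *Obtaining points of $\Theta$.* For $u\in H$ near $\bar u$, condition (c) and (4.2) give
$$S(u)+\langle g_\varepsilon,u\rangle\ge\tfrac12S(u)-C_2\varepsilon^{35}\sqrt{S(u)}\ge-\tfrac12C_2^2\varepsilon^{70}.$$
The rays through these points cover a fixed neighborhood of $\bar u/\|\bar u\|$ in the unit sphere. On the rest of the sphere, $S$ has a positive lower bound by (a). Thus (2.1) yields
$$\widehat d(\bar x-g_\varepsilon;\Omega)\le-1+O(\varepsilon^{70}).$$
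Put $x_\varepsilon:=(1-\varepsilon^{69})(\bar x-g_\varepsilon)$. Convexity and $\widehat d(0;\Omega)<-1$ imply that $\widehat d(x_\varepsilon;\Omega)<-1$ for small $\varepsilon$. Therefore $x_\varepsilon\in\Theta$, and
$$f_\varepsilon:=2C\lambda^4\varepsilon^{-68}\big(h-\langle x_\varepsilon,\cdot\rangle\big)\in\Sigma(\mathcal V).$$

**Step 3:** *Passing to the limit.* On $\mathbb R\times(0,\infty)$ put $\Phi_\varepsilon(t,s):=U(\varepsilon^4t,\varepsilon^{17}s)$ where this is defined, and $\Phi_\varepsilon(t,s):=\bar u$ elsewhere. This family does not depend on $a$ or $\lambda$. We have
$$h(u)-\langle x_\varepsilon,u\rangle=S(u)+\langle g_\varepsilon,u\rangle+O(\varepsilon^{69})\|u\|.$$
For fixed $(t,s)$, condition (b) and (4.2) give
$$\varepsilon^{-68}S(\Phi_\varepsilon(t,s))\to\kappa s^4,\qquad \varepsilon^{-68}\langle g_\varepsilon,\Phi_\varepsilon(t,s)\rangle=\frac{q(t-a,\lambda s)}{2C\lambda^4}+O(\varepsilon).$$
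Hence $f_\varepsilon\circ\Phi_\varepsilon\to p_{a,\lambda}$ pointwise, with $M=2C\kappa$. By Lemma 3.3, all $p_{a,\lambda}$ belong to $\Sigma(\mathcal V^\Phi)$. This contradicts Theorem 3.5. $\square$

## 5. The Signed Distance Between Two Ellipsoids

This section realizes the conditions of Proposition 4.1. We place a ball inside a spheroid, and the spheroid inside a sum of two ellipsoids. The second inclusion comes from the triangle inequality, which is nearly tight at approximate eigenvectors of a shift operator.

Fix integers $k,l\ge1$ and $m\ge0$, and let $n=(2k+1)+(l+1)+m$. Write points of $\mathbb R^n$ as $u=(y,z,w)$ with
$$y=(y_0,\dots,y_{2k}),\qquad z=(z_0,\dots,z_l),\qquad w=(w_1,\dots,w_m).$$
Define the operator $T$ blockwise by
$$(Ty)_j:=\sqrt{\frac{j+1}{2k-j}}\;y_{j+1}\ \ (j<2k),\qquad (Tz)_j:=z_{j+1}\ \ (j<l),\qquad (Tw)_i:=\mu_iw_i,$$
where $(Ty)_{2k}=(Tz)_l=0$ and $\mu_i:=i+1$. Its eigenvalues are $0$ and the numbers $\mu_i\ge2$, so $I\pm T$ are invertible. Put
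$$\Gamma(t):=\Big(\tbinom{2k}{j}^{1/2}t^j\Big)_{j=0}^{2k},\qquad \Xi(t):=(t^j)_{j=0}^{l},\qquad U_0(t,s):=\big(\Gamma(t),\,s\,\Xi(t),\,0\big).$$
Only the last $y$-coordinate and the last $z$-coordinate of $(T-tI)U_0(t,s)$ can be nonzero, and
$$\|(T-tI)U_0(t,s)\|^2=t^{4k+2}+t^{2l+2}s^2.\tag{5.1}$$

Let $\bar y_{2j}:=\binom kj\binom{2k}{2j}^{-1/2}$, and let the odd coordinates of $\bar y$ be zero. Then
$$\langle\bar y,\Gamma(t)\rangle=(1+t^2)^k=\|\Gamma(t)\|.\tag{5.2}$$
Put $\bar x:=(\bar y,0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and define
$$P:=\big(2I+2\bar x\bar x^\top\big)^{1/2},\qquad A_0:=\tfrac12P(I+T),\qquad B_0:=\tfrac12P(I-T).\tag{5.3}$$

Let $\Omega:=\Omega_{A_0,B_0}$ and $N(u):=\|Pu\|$. The function $S$ of Proposition 4.1 splits as $S=S_1+S_2$, where
$$S_1(u):=\tfrac12N(u+Tu)+\tfrac12N(u-Tu)-N(u),\qquad S_2(u):=N(u)-\|u\|-\langle\bar x,u\rangle.$$
Finally, let $H:=\{u\mid y_0=1\}$ and $\bar u:=U_0(0,0)$. To each $u\in H$ we attach the numbers $t:=y_1/\sqrt{2k}$ and $s:=z_0$. For $u=U_0(t,s)$ these are the original parameters.

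**Lemma 5.1.** *The following hold.*

**(i)** *We have $\widehat d(0;\Omega)\le-\sqrt2$ and $S_1,S_2\ge0$, and $S$ vanishes only on $\mathbb R_+\bar u$.*

**(ii)** *There is $C_0>0$ such that, for all $u\in H$ near $\bar u$,*
$$\|u-U_0(t,s)\|^2+t^{4k+2}\le C_0S_1(u)\qquad\text{and}\qquad s^4\le C_0S(u).$$

**(iii)** *As $(t,s)\to(0,0)$, we have $S(U_0(t,s))=\big(\tfrac1{16}+o(1)\big)s^4+O(t^{4k+2}+t^{2l+2}s^2)$.*

**Proof.** **(i)** The triangle inequality gives $S_1\ge0$. Hence $\sigma_\Omega\ge N\ge\sqrt2\|\cdot\|$, and $\widehat d(0;\Omega)\le-\sqrt2$. With $D(u):=\|u\|-\langle\bar x,u\rangle$ we have
$$N(u)^2-\big(\|u\|+\langle\bar x,u\rangle\big)^2=D(u)^2,\tag{5.4}$$
so $S_2\ge0$.

Suppose that $u\ne0$ and $S(u)=0$. Equality in the triangle inequality for the Euclidean norm $N$ gives $Tu=\theta u$ with $|\theta|<1$. Hence $Tu=0$, and only $y_0,z_0$ can be nonzero. By (5.4), we have $\|u\|=\langle\bar x,u\rangle=y_0$. Thus $u\in\mathbb R_+\bar u$.

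**(ii)** Write $Tu=\theta u+e$, where $e$ is orthogonal to $u$ in the inner product of $N$. Since $T\bar u=0$, both $\theta$ and $e$ tend to zero as $u\to\bar u$. Therefore
$$S_1(u)=\frac12\sum_\pm\Big(\sqrt{(1\pm\theta)^2N(u)^2+N(e)^2}-(1\pm\theta)N(u)\Big)\asymp\|e\|^2,$$
where $\asymp$ denotes comparability up to positive constant factors. The $y_0$-coordinate of $Tu=\theta u+e$ gives $|t-\theta|\le\|e\|$. Orthogonality gives $N(e)\le N(Tu-tu)$. It follows that
$$S_1(u)\asymp\delta^2,\qquad\text{where }\delta:=\|Tu-tu\|.\tag{5.5}$$

The coordinates of $Tu-tu$ yield
$$\sqrt{\tfrac{j+1}{2k-j}}\;y_{j+1}=ty_j+O(\delta),\qquad z_{j+1}=tz_j+O(\delta),\qquad(\mu_i-t)w_i=O(\delta).$$
Starting from $y_0=1$ and $z_0=s$, we obtain $u-U_0(t,s)=O(\delta)$. Then (5.1) gives $|t|^{2k+1}=O(\delta)$. This proves the first inequality.

Since $N(\bar u)=2$ and $\|\bar u\|=\langle\bar x,\bar u\rangle=1$, formulas (5.4) and (5.2) give
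$$S_2(u)=\big(\tfrac14+o(1)\big)D(u)^2,\qquad D(U_0(t,s))=\sqrt{\|\Gamma(t)\|^2+s^2\|\Xi(t)\|^2}-\|\Gamma(t)\|=\big(\tfrac12+o(1)\big)s^2.\tag{5.6}$$
As $D$ is Lipschitz, we get $s^2=O(|D(u)|+\delta)$. This proves the second inequality.

**(iii)** Combine (5.1), (5.5) and (5.6). $\square$

We can now state the first main result.

**Theorem 5.2.** *Let $n\ge14$, and let $\Omega$ be the sum of the two ellipsoids given by (5.3) with $k=l=4$ and $m=n-14$. Then $\widehat d(\cdot;\Omega)$ is not conic marginal. Moreover, the convex body $\{x\mid x+\mathbb B\subset\Omega\}$ is not conic representable. In particular, it is not a spectrahedral shadow.*

**Proof.** Apply Proposition 4.1 with $U=U_0$. Lemma 5.1(i),(ii) gives $\widehat d(0;\Omega)<-1$ and conditions (a) and (c). Condition (b) follows from Lemma 5.1(iii), since $2t^{10}s^2\le|t|(t^{18}+s^4)$. The vectors in (d) are nonzero multiples of the first fourteen coordinate vectors. Finally, $\{x\mid x+\mathbb B\subset\Omega\}=\{x\mid\widehat d(x;\Omega)\le-1\}$. $\square$

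**Corollary 5.3.** *For every centered ellipsoid $F\subset\mathbb R^n$ with $n\ge14$, there is a target $\Omega'$ that is a sum of two ellipsoids and for which $\Delta^F_{\Omega'}$ is not conic marginal.*

**Proof.** Write $F=L\mathbb B$ with $L$ invertible and put $\Omega':=L\Omega$, with $\Omega$ as in Theorem 5.2. Then $\Delta^F_{\Omega'}(Lx)=\widehat d(x;\Omega)$. $\square$

## 6. Stability Under Perturbations of the Ellipsoids

The contact used above is highly degenerate, and perturbing the ellipsoids may destroy it. We show that in higher dimensions it can be restored by moving the center of the ball.

**Theorem 6.1.** *For every $n\ge54$ there is a nonempty open set of pairs $(A,B)$ of invertible $n\times n$ matrices for which $\widehat d(\cdot;\Omega_{A,B})$ is not conic marginal and $\{x\mid x+\mathbb B\subset\Omega_{A,B}\}$ is not conic representable.*

**Proof.** Use the construction of Section 5 with $k=14$, $l=13$ and $m=n-43\ge11$. We verify the assumptions of Proposition 4.1 for all $(A,B)$ near $(A_0,B_0)$.

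**Step 1:** *Reduction to two variables.* For $\omega=(A,B,x)$ near $\omega_0=(A_0,B_0,\bar x)$ put
$$S_\omega(u):=\|Au\|+\|Bu\|-\|u\|-\langle x,u\rangle.$$
Every $u\in H$ is uniquely of the form $U_0(t,s)+\xi$ with $\xi\in X:=\{y_0=y_1=z_0=0\}$. By Lemma 5.1(ii), the function $\xi\mapsto S(\bar u+\xi)$ has a minimum at $0$ with positive definite Hessian on $X$.

The implicit function theorem shows that minimizing $S_\omega$ over small $\xi$ yields a point $U_\omega(t,s)$, analytic and semialgebraic in $(\omega,t,s)$. Put $R_\omega:=S_\omega\circ U_\omega$. On a fixed neighborhood of $\bar u$ in $H$, uniformly for $\omega$ near $\omega_0$, we have
$$S_\omega(u)\ge R_\omega(t,s)+c\|u-U_\omega(t,s)\|^2\tag{6.1}$$
with some $c>0$.

Write $U:=U_{\omega_0}$ and $R:=R_{\omega_0}$. Since $R\le S\circ U_0$, Lemma 5.1 gives
$$s^4/C_0\le R(t,s)=O(t^{56}+s^4),\qquad U(t,s)-U_0(t,s)=O(t^{28}+s^2).\tag{6.2}$$
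Substituting $(\varepsilon t,\varepsilon^{14}s)$ for $(t,s)$ shows that the monomials $t^is^j$ occurring in the Taylor series satisfy
$$i+14j\ge56\ \text{ for }R,\qquad i+14j\ge28\ \text{ for }U-U_0.\tag{6.3}$$

**Step 2:** *The coefficient of $s^2$.* Let $\eta(t)\in X$ be the coefficient of $s^2$ in $U$, and let $\eta_1,\dots,\eta_m$ be its $w$-coordinates. We claim that $\eta_1,\dots,\eta_m$ span $\mathbb R[t]/(t^{10})$.

Put $\chi(u):=\langle\bar x,u\rangle/N(u)$. At $u=U(t,s)$ the equation $\partial S/\partial w_i=0$ reads
$$\Big(\sum_\pm\frac{(1\pm\mu_i)^2}{N(u\pm Tu)}-\frac1{\|u\|}\Big)w_i=\psi_0+\mu_i\psi_1,\tag{6.4}$$
where
$$\psi_0:=1-\chi(u+Tu)-\chi(u-Tu),\qquad \psi_1:=\chi(u-Tu)-\chi(u+Tu).$$
For $s=0$, formulas (5.1), (5.2) and (6.2) give $N(u\pm Tu)=2(1\pm t)\|\Gamma(t)\|+O(t^{28})$. The bracket in (6.4) then equals
$$\frac{(\mu_i-t)^2}{(1-t^2)\|\Gamma(t)\|}+O(t^{28}).$$
By (6.3), we have $w_i\equiv\eta_i(t)s^2$ modulo $(t^{10},s^3)$. Comparing the coefficients of $s^2$ in (6.4) gives
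$$\eta_i(t)\equiv\frac{a_0(t)+\mu_ia_1(t)}{(\mu_i-t)^2}\pmod{t^{10}},\tag{6.5}$$
where $a_j(t)$ is $(1-t^2)\|\Gamma(t)\|$ times the coefficient of $s^2$ in $\psi_j$.

Let us check that $a_0(0)\ne0$. The smooth nonnegative function $S_1$ vanishes at $U_0(0,s)$. Taylor's formula and (5.6) give, locally uniformly in $\xi\in X$,
$$\lim_{s\to0}s^{-4}S\big(U_0(0,s)+s^2\xi\big)=\mathcal Q(\xi)+\tfrac14\big(\tfrac12+D'(\bar u)\xi\big)^2.$$
Here $\mathcal Q(\xi):=\frac12\nabla^2S_1(\bar u)[\xi,\xi]$ is positive definite on $X$ by Lemma 5.1(ii). By the definition of $U$, the vector $\eta(0)$ minimizes the right side.

Put $\beta:=\frac12+D'(\bar u)\eta(0)$. If $\beta=0$, stationarity gives $\nabla\mathcal Q(\eta(0))=0$ on $X$. Then $\eta(0)=0$ and $\beta=\frac12$, a contradiction. Hence $\beta\neq0$. For $u=U(0,s)$ we have $Tu=O(s^2)$, and therefore
$$\psi_0=1-2\chi(u)+O(s^4)=\frac{D(u)+S_2(u)}{N(u)}+O(s^4)=\frac\beta2s^2+O(s^3).$$
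Thus $a_0(0)=\beta/2\ne0$.

Now let a linear functional $\Lambda$ on $\mathbb R[t]/(t^{10})$ annihilate all $\eta_i$. For $\mu\ne0$ we have
$$\mu\,\Lambda\Big(\frac{a_0+\mu a_1}{(\mu-t)^2}\Big)=\Lambda(a_1)+\sum_{j=0}^9\Lambda\Big(t^j\big((j+1)a_0+(j+2)ta_1\big)\Big)\mu^{-j-1}.$$
This polynomial in $1/\mu$ has degree at most ten. By (6.5) it has at least eleven roots, so all its coefficients vanish. Since $a_0(0)\ne0$, the ten elements $t^j((j+1)a_0+(j+2)ta_1)$ form a basis. Hence $\Lambda=0$, which proves the claim.

**Step 3:** *Prescribing Taylor coefficients.* Let
$$J:=\{(i,j)\mid i\ge0,\ 0\le j\le3,\ 2i+9j\le36\}.$$
Thus $i\le18,13,9,4$ for $j=0,1,2,3$ respectively. For a polynomial $\phi$ of degree at most four, let $\mathcal J(\omega,\phi)\in\mathbb R^J$ consist of the Taylor coefficients at $t^is^j$, $(i,j)\in J$, of
$$\widetilde R(t,s):=R_\omega(t,s+\phi(t)).$$
The map $\mathcal J$ is smooth near $(\omega_0,0)$ and vanishes at that point by (6.3). Stationarity in $\xi$ gives $\nabla_xR_\omega=-U_\omega$. So the derivative of $\mathcal J$ in $(x,\phi)$ at $(\omega_0,0)$ sends $(\dot x,\dot\phi)$ to the $J$-coefficients of
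$$-\langle\dot x,U(t,s)\rangle+\dot\phi(t)\,\partial_sR(t,s).$$
By (6.3), this derivative is block triangular:

- The $y$- and $z$-coordinates of $\dot x$ produce arbitrary $J$-coefficients with $j=0,1$.
- The $w$-coordinates contribute nothing to those coefficients. By Step 2, they produce arbitrary $J$-coefficients with $j=2$.
- The term $\dot\phi\,\partial_sR$ contributes nothing to the $J$-coefficients with $j\le2$. It produces arbitrary ones with $j=3$, because the coefficient of $s^4$ in $R$ is positive by (6.2).

Hence the derivative is surjective. By the implicit function theorem, for every small $\nu>0$ and every $(A,B)$ within distance $\nu$ of $(A_0,B_0)$, there are $x=\bar x+O(\nu)$ and $\phi=O(\nu)$ such that $\widetilde R$ has the same $J$-coefficients as $\nu t^{18}$.

**Step 4:** *Verifying the criterion.* The function $E:=\widetilde R-R-\nu t^{18}$ has vanishing $J$-coefficients. Its derivatives up to order nineteen are $O(\nu)$ on a fixed neighborhood of the origin. Every monomial with exponents outside $J$ is either $s^4$ or satisfies $2i+9j\ge37$. Taylor's formula therefore gives
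$$|E(t,s)|\le C_3\,\nu\big(s^4+(t^{18}+s^4)^{37/36}\big)$$
with $C_3$ independent of $\nu,A,B$. Restrict to a fixed neighborhood on which $C_3(t^{18}+s^4)^{1/36}\le\frac12$. By (6.2), for small $\nu$ we have there
$$\widetilde R(t,s)\ge\frac\nu2t^{18}+\frac{s^4}{2C_0}.\tag{6.6}$$

Apply Proposition 4.1 to $\Omega_{A,B}$, the center $x$, and the map $\widetilde U(t,s):=U_\omega(t,s+\phi(t))$. Inequalities (6.1) and (6.6) give (c). They also show that, in a neighborhood of $\bar u$ in $H$ independent of $\nu$, the function $S_\omega$ is positive except at $\widetilde U(0,0)$, where it vanishes. In the remaining directions $S_\omega$ is positive for small $\nu$, by Lemma 5.1(i) and compactness. This proves (a).

The prescribed coefficients and (6.6) give
$$\widetilde R(t,s)=\nu t^{18}+\kappa s^4+o(t^{18}+s^4)\quad\text{with }\kappa>0,$$
which implies (b). Condition (d) holds for $U$ by (6.3), and so it holds for $\widetilde U$ by continuity. The invertibility of $A,B$ and the inequality $\widehat d(0;\Omega_{A,B})<-1$ persist as well.

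Thus, for one sufficiently small $\nu$, the conclusion holds on the open ball of radius $\nu$ about $(A_0,B_0)$. $\square$

## 7. Concluding Remarks

The infimal convolution formula (2.2) gives a finite conic program for the signed minimal time function when the target is conic representable and the symmetric dynamics is a polytope. It also does so for Euclidean dynamics when the target is an intersection of ellipsoids. Theorems 5.2 and 6.1 show that, in the stated dimensions, no formula can do the same for all sums of two ellipsoids. These results concern exact representations that are jointly affine in the position and the auxiliary variables. They do not exclude approximate representations or efficient evaluation at a given point.

We do not claim that the dimensions $14$ and $54$ are optimal. In the plane there is no such example among semialgebraic convex bodies. Indeed, by (2.1) the epigraph of the signed distance is an affine section of the cone of affine functions that are nonnegative on the curve $\{(u,\sigma_\Omega(u))\mid\|u\|=1\}$. Closed convex hulls of one-dimensional semialgebraic sets are spectrahedral shadows [13], and this class is closed under duality. The least dimension in which Theorem 5.2 has an analogue therefore lies between $3$ and $14$. We leave open its exact value, and also whether a random pair of ellipsoids has no conic representation of its signed distance with probability tending to one as the dimension grows.
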